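# The Optimal Price of Dependence in Change Point Segmentation of Human–LLM Text

Claude

*Autonomous unpublished manuscript*

## Abstract

Authorship boundaries in human–LLM text can be estimated as change points in a sequence of detector scores. Li, Zhu, Li and Shi (2026) allow these scores to be dependent: altering one score may change the law of the scores at lags $k$ and beyond by $\rho(k)$ in total variation. Their error bound pays a factor $(1+\sum_k\sqrt{\rho(k)})^2$ for this. We show that the best possible factor for $N$ scores is
$$\mathcal V_N(\rho)=\min_{1\le m\le N}\ m\,\exp\Big\{\sum_{k=m}^{N-1}\Big(\frac{\rho(k)}{\sqrt k}+\rho(k)^2\Big)\Big\},$$
up to absolute constants multiplying $\mathcal V_N$ and $\rho$. The result covers every nonincreasing $\rho$, for bounded noise with known scales and failure probability at most $1/N$. The upper bound allows arbitrary heterogeneous scales. The lower bound applies to all estimators, and uses equal scales and nonstationary noise. The same formula gives the optimal constant in Hoeffding's inequality for weighted sums under this dependence condition. For long documents, the factor has order $L\log L$ when $\rho(k)=e^{-k/L}$, and order $L^{2\alpha/(2\alpha-1)}$ when $\rho(k)=\min\{1,(L/k)^\alpha\}$ with $\alpha>1/2$.

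## 1 Introduction

Many documents now alternate between passages written by a person and passages produced by a large language model (LLM). Li, Zhu, Li and Shi [1] locate the boundaries by scoring each sentence with a detector and searching for changes in the mean score. Because some scores are more reliable than others, their WCP algorithm weights each score by its precision. For independent scores, they prove that the resulting localization rate is minimax optimal.

Sentences of one document are rarely independent. Theorem 4 of [1] therefore allows dependence, measured by total-variation coefficients $\rho(k)$. Both its signal requirement and its error bound are multiplied by
$$\Lambda_\rho^2=\Big(1+\sum_{k\ge1}\sqrt{\rho(k)}\Big)^2 .$$
The lower bound in [1] concerns independent scores, so it leaves open how much of this factor is necessary.

We answer this question through the following **contributions**:

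- We prove a *Hoeffding inequality* for arbitrarily weighted sums of bounded variables, with $\Lambda_\rho^2$ replaced by $C\mathcal V_N(C\rho)$ (Theorem 1). It requires neither stationarity nor summability of $\rho$, and yields an *error bound* for segmentation with known scales (Theorem 2).
- For every nonincreasing $\rho$, we construct noise that gives a *minimax lower bound* with factor $c\mathcal V_N(c\rho)$ (Theorem 3). For failure probability at most $1/N$, the two bounds differ only in the absolute constants $c$ and $C$ (Corollary 4).
- We evaluate the factor for standard decay rates (Section 5). We also show that influences of order only $\sqrt{\log N/N}$, present at every lag, can hide a jump of fixed size in the middle of a document.

**Literature review.** The factor $\Lambda_\rho^2$ comes from Samson's inequality for convex functions [2]. For sums, the martingale and coupling bounds of Kontorovich and Ramanan [3], Chazottes et al. [4] and Paulin [5] give the smaller factor $(1+\sum_k\rho(k))^2$. These are the closest earlier results. Section 5 shows that this factor, too, can be polynomially too large, and can diverge while the optimal factor stays bounded.

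Peligrad, Utev and Wu [6] prove an exponential inequality for stationary unweighted sums under a projective condition that also involves the kernel $k^{-1/2}$. There the kernel multiplies the influence of the whole past, whereas $\rho$ measures the influence of one observation. Concentration under regularity conditions on transition kernels is studied in [7, 8]. Change point guarantees under other dependence assumptions appear in Cho and Kirch [9] and, for co-authored text, in Tian et al. [10], whose lower bound is for independent Gaussian scores.

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$. Intervals consist of integers, $|a|$ is the Euclidean norm of a vector, and $\|X\|_3=(\mathbb E|X|^3)^{1/3}$. The letters $c,C$ and the symbol $O(\cdot)$ stand for positive absolute constants, which may change between occurrences.

**Dependence measure.** Let $Z_1,\dots,Z_n$ take values in $[-1,1]$. For $i<j$, put
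$$\eta_{ij}=\sup_{z_{1:i-1},z,z'}\big\|\mathcal L(Z_{j:n}\mid z_{1:i-1},Z_i=z)-\mathcal L(Z_{j:n}\mid z_{1:i-1},Z_i=z')\big\|_{\rm TV},$$
where $\|P-Q\|_{\rm TV}=\sup_A|P(A)-Q(A)|$. The class $\mathcal M(\rho)$ consists of all such processes with $\eta_{ij}\le\rho(j-i)$. Since $\eta_{ij}$ is at most one and nonincreasing in $j$, we assume without loss of generality that $\rho$ is nonincreasing with values in $[0,1]$. For $b>0$, define
$$\mathcal V_N(b\rho)=\min_{m\in[N]}\ m\exp\Big\{\sum_{k=m}^{N-1}\Big(\frac{b\rho(k)}{\sqrt k}+b^2\rho(k)^2\Big)\Big\}\in[1,N].$$

**Problem setup.** We observe scores $Y_i=\mu_i+\sigma_iZ_i$ for $i\in[N]$. The means alternate between two unknown values $\mu_h$ and $\mu_m$ on the segments $(\tau_{j-1},\tau_j]$, where $0=\tau_0<\dots<\tau_{K+1}=N$. The following is the dependence assumption of [1], with the bound on the noise absorbed into the scales.

**Assumption 1.** The scales $\sigma_i>0$ are known, $\mathbb EZ_i=0$, and $(Z_i)_{i\in[N]}\in\mathcal M(\rho)$.

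Write $\kappa=|\mu_m-\mu_h|$, $w(J)=\sum_{i\in J}\sigma_i^{-2}$ and $\Delta=\min_jw((\tau_{j-1},\tau_j])$. We seek the guarantee
$$\widehat K=K,\qquad \kappa^2\,w\big((\tau_j,\widehat\tau_j]\cup(\widehat\tau_j,\tau_j]\big)\le D\quad\text{for all }j\in[K].\tag{1}$$
Call $D$ *attainable* if, for every choice of scales, some estimator satisfies (1) with probability at least $1-\delta$ whenever Assumption 1 holds and either $K=0$ or $\kappa^2\Delta>2D$. The estimator may use $\rho$ and $\delta$. Let $D^*(N,\delta,\rho)$ be the infimum of the attainable values. The bound in [1] corresponds to $D$ of order $\Lambda_\rho^2\log(N/\delta)$.

## 3 Methodology: From concentration to segmentation

The analysis of WCP in [1] uses dependence only to control polynomially many linear forms in the noise, so Theorem 1 below can replace Samson's inequality there. To keep this paper self-contained, we analyse a simpler rule, a weighted version of the multiscale estimators in [11, 12].

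Given a threshold $t$, attach to each interval $J$ the confidence set
$$\mathcal C(J)=\Big\{\mu:\ \Big|\sum_{i\in J}\sigma_i^{-2}(Y_i-\mu)\Big|\le t\sqrt{w(J)}\Big\}.$$
Call an interval $I$ *homogeneous* if the sets $\mathcal C(J)$, $J\subseteq I$, have a common point. The estimator partitions $[N]$ into as few homogeneous intervals as possible and reports the boundaries. Subintervals of homogeneous intervals are homogeneous, so a greedy scan from left to right finds such a partition.

## 4 Theory

Our findings have two parts:

- ***Non-asymptotic error bound***: dependence costs at most a factor $C\mathcal V_N(C\rho)$, whatever the scales.
- ***Minimax optimality***: no estimator improves on this factor, apart from the two constants.

All proofs are in Appendix A.

**Non-asymptotic error bound.** We begin with the concentration inequality.

**Theorem 1 (Weighted Hoeffding inequality).** *There is an absolute constant $C$ such that, with $V=C\mathcal V_N(C\rho)$, every $(Z_i)_{i\in[N]}\in\mathcal M(\rho)$ and every $a\in\mathbb R^N$ satisfy*
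$$\mathbb E\exp\Big\{\sum_{i=1}^Na_i(Z_i-\mathbb EZ_i)\Big\}\le\exp(V|a|^2).\tag{2}$$

**Theorem 2 (Error bound).** *Suppose Assumption 1 holds. Let $\delta\in(0,1)$, $t^2=\min\{N,4V\log(2N^2/\delta)\}$ and $D=16t^2$. If $K=0$ or $\kappa^2\Delta>2D$, the estimator of Section 3 satisfies (1) with probability at least $1-\delta$.*

The usual martingale argument bounds the effect of one observation on a future sum by a total-variation distance times the *range* of the sum. We replace the range by the *standard deviation*, up to an error governed by the distance of the sum from a Gaussian law. We then control the variance and this distance together, by induction over intervals. Variance recursions over dyadic scales go back to Ibragimov [13], and the distance we use is Zolotarev's [14].

**Minimax optimality.** The next result bounds the performance of every procedure.

**Theorem 3 (Minimax lower bound).** *Let $\sigma_i\equiv1$, $8\le n\le\tau\le N-n$ and $0<\kappa\le c$. There are two laws satisfying Assumption 1, with levels $0$ and $\kappa$, such that:*

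1. *one has a single change at $\tau$, and the other has a single change at $\tau+n$, or no change if $\tau+n=N$;*
2. *the two error probabilities of any test between them sum to at least*
$$\tfrac12\exp\{-Cn\kappa^2/\mathcal V_n(c\rho)\}.$$

The case $\tau+n=N$ limits detection. The other cases limit localization, even when both levels and the number of changes are known.

**Corollary 4.** *For $N\ge16$ and $0<\delta\le1/N$,*
$$c\min\{N,\mathcal V_N(c\rho)\log(1/\delta)\}\le D^*(N,\delta,\rho)\le C\min\{N,\mathcal V_N(C\rho)\log(1/\delta)\}.$$
*Moreover, for $N\ge16$, any $V$ for which (2) holds throughout $\mathcal M(\rho)$ satisfies $V\ge c\mathcal V_N(c\rho)$.*

Informally, the construction explains the formula as follows. Put $\theta=\sqrt k\,\rho(k)$. When $\theta$ is small, a weak moving average at lags of order $k$ amplifies a hidden drift by $e^{c\theta}$, as in fractional integration [15]. When $\theta$ is large, a chain of order $\theta^2$ short windows, each doubling the average of its predecessor, amplifies it by $e^{c\theta^2}$. This chain is reminiscent of the feedback scheme in [16]. The minimum over $m$ reflects saturation: because the noise is bounded, the lags below $m$ contribute at most a factor of order $m$.

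## 5 Examples

**Memory of length $L$.** Let $L\ge2$ be an integer and let $N$ be sufficiently large. The table gives orders of magnitude, with constants depending only on $\alpha$.

| $\rho(k)$ | $\Lambda_\rho^2$ [1, 2] | $(1+\sum\rho)^2$ [3–5] | Optimal factor |
|---|---|---|---|
| $e^{-k/L}$ | $L^2$ | $L^2$ | $L\log L$ |
| $\min\{1,(L/k)^\alpha\}$, $\alpha>2$ | $L^2$ | $L^2$ | $L^{2\alpha/(2\alpha-1)}$ |
| same, $1<\alpha\le2$ | $\infty$ | $L^2$ | $L^{2\alpha/(2\alpha-1)}$ |
| same, $1/2<\alpha\le1$ | $\infty$ | $\infty$ | $L^{2\alpha/(2\alpha-1)}$ |

To verify the last column, fix $b>0$ and call the entry $m_*$. The choice $m=\lceil m_*\rceil$ makes the exponent in $\mathcal V_N(b\rho)$ bounded. Smaller $m$ gain at most a constant factor:

- In the geometric case, if $m\le m_*/8$, the lags between $m_*/8$ and $m_*/4$ contribute at least a multiple of $\sqrt L\log L$ to $\sum\rho(k)^2$ for large $L$.
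- In the polynomial case, if $L\le m\le m_*$, the lags in $[m,2m)$ contribute at least $4^{-\alpha}(m_*/m)^{2\alpha-1}$. If $m<L$, the lags in $[L,2L)$ contribute at least $4^{-\alpha}L$.

**Critical decay.** Let $\rho(k)=\min\{1,b/\sqrt k\}$. For small $b$, the optimal factor lies between $cN^{cb}$ and $CN^{Cb}$. For $b\ge C$, it has order $N$.

**Small but persistent influence.** Let $\rho\equiv\varepsilon$. The optimal factor lies between $c\min\{N,e^{cN\varepsilon^2}\}$ and $C\min\{N,e^{CN\varepsilon^2}\}$. It is bounded for $\varepsilon\le N^{-1/2}$ and has order $N$ for $\varepsilon\ge C\sqrt{\log N/N}$. In the latter case, Theorem 3 shows that a jump of fixed small size at the midpoint cannot be detected with vanishing error, however long the document.

## 6 Conclusion

We have identified the optimal replacement for $\Lambda_\rho^2$, up to absolute constants multiplying the factor and the coefficients. For the decay rates in the table, this gives the exact order. For $\rho(k)=b/\sqrt k$, the exact exponent as a function of $b$ remains open. The extremal noise is nonstationary and artificial. It shows the limit of what Assumption 1 can guarantee, and real detector scores may be more favourable.

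## Appendix A. Proofs

### A.1 Notation and a basic lemma

Write $\mathbb E_i$ and $\mathrm{Var}_i$ for conditioning on $Z_{1:i}$, and put $S_I=\sum_{i\in I}a_iZ_i$. The class $\mathcal M(\rho)$ is closed under conditioning on an initial segment and under deleting a final segment.

We use Azuma's inequality in the following form. If real martingale differences satisfy $|d_i|\le b_i$ for constants $b_i$, then $\mathbb Ee^{\sum d_i}\le e^{|b|^2/2}$ and $\|\sum d_i\|_3\le C|b|$.

In Sections A.1–A.3, fix $m\in[N]$, set $\rho(k)=0$ for $k\ge N$, and define
$$\Xi=\sum_{k\ge m}\Big(\frac{\rho(k)}{\sqrt k}+\rho(k)^2\Big),\qquad\theta_u=2^{u/2}\rho(2^u),\qquad r_*=\lceil\log_2m\rceil+2 .$$
It suffices to prove (2) with $V=Cme^{C\Xi}$. We have $2^{r_*}<8m$. Comparing $\theta_u$ with the lags in $(2^{u-1},2^u]$ gives
$$\sum_{u\ge r_*-1}(\theta_u+\theta_u^2)\le2\Xi.\tag{3}$$

Below, $\mathbf i$ is the imaginary unit and Log is the principal logarithm.

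**Lemma 5.** *Let $T$ be a bounded real function of $(Z_j,Z_{j+1},\dots)$, and let $p<q<j$. Suppose $\rho(j-q)\le1/8$ and $\mathrm{Var}_iT\le s^2$ for $p\le i\le q$, where $s>0$. Put*
$$\psi_i=\mathbf i\,\mathbb E_iT/s+\mathrm{Log}\,\mathbb E_ie^{\mathbf i(T-\mathbb E_iT)/s}.$$
*Then $|\psi_i-\mathbf i\,\mathbb E_iT/s|\le\mathrm{Var}_i(T)/s^2$, and*
$$\psi_q-\psi_p=\sum_{i=p+1}^qd_i+O\Big(\sum_{i=p+1}^q\rho(j-i)^2\Big),$$
*where the $d_i$ are complex martingale differences with $|d_i|\le4\rho(j-i)$.*

*Proof.* The argument of Log is within $\mathrm{Var}_i(T)/(2s^2)\le1/2$ of one. On that disc Log is 2-Lipschitz, which gives the first claim.

The martingale $\phi_i=e^{\psi_i}=\mathbb E_ie^{\mathbf iT/s}$ satisfies $|\phi_i|\ge1/2$, and the definition of $\eta_{ij}$ gives $|\phi_i-\phi_{i-1}|\le2\rho(j-i)$. Hence $d_i=\phi_i/\phi_{i-1}-1$ is a martingale difference with $|d_i|\le4\rho(j-i)\le1/2$.

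We have $\psi_i-\psi_{i-1}=\mathrm{Log}(1+d_i)$. Indeed, as the frequency moves from $0$ to $1/s$, both sides vary continuously, agree modulo $2\pi\mathbf i$, and start at zero. Finally, $|\mathrm{Log}(1+d)-d|\le|d|^2$ for $|d|\le1/2$. ∎

### A.2 A bound on third moments

Let $\lambda_r$ be the least constant such that $\|\sum a_i(Z_i-\mathbb EZ_i)\|_3\le\lambda_r|a|$ for all $a$ and all processes in $\mathcal M(\rho)$ of length at most $2^r$. Trivially, $1\le\lambda_r\le2^{1+r/2}$. We will prove
$$\lambda:=\sup_r\lambda_r\le C\sqrt m\,e^{C\Xi}.\tag{4}$$

**Lemma 6.** *For $r\ge1$, $\lambda_{r+1}\le\exp\{C(1+\theta_{r-1}^2)\}\lambda_r$.*

*Proof.* Fix a small absolute constant $c_0\le1/64$. If $\rho(2^{r-1})^2>c_0$, the trivial bounds suffice. Otherwise, split the sum into four blocks of length $2^{r-1}$. Let $T$ be the sum over one block, with first index $j$. Let $\nu_i$ be the supremum over histories of $(\mathbb E_i|T-\mathbb E_iT|^3)^{1/3}$.

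For $q_0=\max\{0,j-1-2^{r-1}\}\le2^r$, we have $\nu_{q_0}\le\lambda_r|a|$. Divide $(0,q_0]$ into at most $1+2\theta_{r-1}^2/c_0$ windows $(p,q]$, each with $\sum_i\rho(j-i)^2\le2c_0$.

On one window, put $s=\max_{p\le i\le q}\nu_i$. For $p\le i<q$, Lemma 5 gives
$$\mathbb E_qT=s\,\mathrm{Im}\,\psi_i+s\sum_{l=i+1}^q\mathrm{Im}\,d_l+O(c_0s+\nu_q).$$
The first term is known at time $i$, so Azuma's inequality yields $\nu_i\le C\nu_q+C\sqrt{c_0}\,s$. For small $c_0$, it follows that $\nu_p\le s\le C\nu_q$. Iterate over the windows and add the four blocks. ∎

Lemma 6 loses a constant at every scale. We next show that a whole run of weakly dependent scales loses only one constant. Put $\bar\theta_0=1$, $\bar\theta_u=\min\{1,\theta_u\}$ for $u\ge1$, and
$$\vartheta_r=\sum_{u\ge0}2^{-|r-u|/6}\bar\theta_u .$$
Using (3) for the last inequality, we have
$$\vartheta_r\ge2^{-r/6},\qquad\vartheta_r\le2^{1/6}\vartheta_{r+1},\qquad\sum_{r>r_*}\vartheta_r\le C(1+\Xi).\tag{5}$$

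For a centred variable $X$ and a standard Gaussian $G$, let
$$\zeta(X)=\sup\big\{|\mathbb Ef(X)-\mathbb Ef(\sqrt{\mathrm{Var}X}\,G)|:\ f''\text{ is 1-Lipschitz}\big\}.$$
One may restrict to $f(0)=f'(0)=f''(0)=0$. Then $|f''(x)|\le|x|$, $|f'(x)|\le x^2/2$ and $|f(x)|\le|x|^3/6$. Consequently, $\zeta$ and the variance are $C$-Lipschitz on the unit ball of $L^3$. Using also $f(x)=|x|^3/6$, we get
$$2\zeta(X)\le\mathbb E|X|^3\le6\zeta(X)+2(\mathrm{Var}X)^{3/2}.\tag{6}$$

Fix a level $r_1$, a process of length at most $2^{r_1}$, and weights $a$. For an interval $I=(p,q]$, put
$$A_I=\lambda_{r_1}^2\sum_{i\in I}a_i^2,\qquad X_I=S_I-\mathbb E_pS_I .$$
Let $v_I$ and $\gamma_I$ be the suprema, over histories up to time $p$, of the conditional variance and the conditional $\zeta$ of $X_I$. Conditionally on any history that ends before $I$, the centred sum $S_I$ has $L^3$ norm at most $\sqrt{A_I}$.

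**Lemma 7.** *Let $A_I\le1$, $|I|\le2^r$, $0\le k\le r$ and $\beta=\sum_{u=k}^r\vartheta_u\le\epsilon^3$, where $0<\epsilon\le1/4$. Cut $I$ after a point $p$ into $I_1$ and $I_2$, and suppose*
$$A_{I\cap(p-d,p+d]}\le8d\,2^{-k}\quad\text{for all integers }d\ge1.\tag{7}$$
*Then, with $\omega=\epsilon\gamma_{I_2}+\epsilon^{-3}\beta$ and $C$ independent of $\epsilon$,*
$$v_I\le v_{I_1}+v_{I_2}+C\omega,\qquad\gamma_I\le\gamma_{I_1}+\gamma_{I_2}+C\omega .$$

*Proof.* *Step 1: opening a gap.* By (5), $\beta^22^k\ge1$. Let $2^{k'}$ be the largest power of two not exceeding $\beta^22^k$, and put $j=p+2^{k'}+1$. By (7), setting $a_i=0$ for $p<i<j$ changes $X_I$ and $X_{I_2}$ by at most $3\beta$ in conditional $L^3$. This changes their $v$ and $\gamma$ by $O(\beta)$. We may therefore assume that these weights vanish, and that $j\in I$.

For $k'\le u\le k$, we have $\bar\theta_u\le2^{(k-u)/6}\beta\le2\beta^{2/3}\le1/8$. For $k<u\le r$, we have $\bar\theta_u\le\vartheta_u<1$. So $\bar\theta_u=\theta_u$ in both ranges, $\rho(j-p)\le1/8$, and
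$$\sum_{u=k'}^r\theta_u^2\le C\beta^{4/3},\qquad\sum_{u=k'}^r\theta_u\min\{1,2^{(u-k)/2}\}\le C\beta.\tag{8}$$

*Step 2: the conditional mean and variance.* Condition on a history before $I$. Put $X=X_{I_1}$, $\bar v=\mathbb E\,\mathrm{Var}_pS_{I_2}$, and
$$F=\mathbb E_pS_{I_2}-\mathbb ES_{I_2},\qquad F'=\mathrm{Var}_pS_{I_2}-\bar v .$$
Apply Lemma 5 to $T=S_{I_2}$ on the window $I_1$, with $s=1/\epsilon$. Testing $\zeta$ against $\cos(\epsilon x)$ and $\sin(\epsilon x)$ shows that
$$\psi_p=\mathbf i\epsilon\,\mathbb E_pT-\tfrac12\epsilon^2\mathrm{Var}_pT+O(\epsilon^3\gamma_{I_2}).$$
Take real and imaginary parts and subtract expectations. Each of $F$ and $F'$ then equals $M+O(\omega)$, where $M$ is a martingale on $I_1$ with increments at most $8\epsilon^{-2}\rho(j-i)$. Since $\omega\le2$, (8) gives
$$\|F\|_3+\|F'\|_3\le C\omega^{2/3}.\tag{9}$$

*Step 3: covariances.* Suppose $|h(x)-h(y)|\le|x-y|(1+|x|+|y|)$. We claim that
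$$|\mathbb E[h(X)F]|+|\mathbb E[h(X)F']|\le C\omega.\tag{10}$$
As $F$ and $F'$ are centred, we may assume $h(0)=0$. The bounded remainders then contribute $O(\omega)$.

Let $M_u$ collect the increments of $M$ with $2^u\le j-i<2^{u+1}$, and let $l$ be the time just before they start. The variable $X-\mathbb E_lX$ is the centred sum over $(l,p]$. By (7), its $L^3$ norm is at most $C\min\{1,2^{(u-k)/2}\}$. Hölder's inequality gives
$$|\mathbb E[h(X)M_u]|=\big|\mathbb E[\{h(X)-h(\mathbb E_lX)\}M_u]\big|\le C\min\{1,2^{(u-k)/2}\}\,\epsilon^{-2}\theta_u .$$
Summing over $u$ and using (8) proves (10).

*Step 4: conclusion.* We have $X_I=X+F+X_{I_2}$. By (9) and (10),
$$\mathrm{Var}X_I=\mathrm{Var}X+\bar v+O(\omega),\tag{11}$$
which proves the variance bound.

Take $f$ normalized as above, and put $\Psi(x,v)=\mathbb Ef(x+\sqrt v\,G)$. Conditioning at time $p$ gives
$$|\mathbb Ef(X_I)-\mathbb E\Psi(X+F,\bar v+F')|\le\gamma_{I_2}.$$
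We have $\Psi_{xx}=2\Psi_v=\mathbb Ef''(x+\sqrt v\,G)$. This function is bounded by $|x|+\sqrt v$, and is 1-Lipschitz in $x$ and in $\sqrt v$. Therefore
$$\Psi(X+F,\bar v+F')=\Psi(X,\bar v)+\Psi_x(X,\bar v)F+\Psi_v(X,\bar v)F'+O\big((1+|X|+|F|)F^2+|FF'|+|F'|^{3/2}\big).$$
By (9) and (10), all terms after the first have expectation $O(\omega)$. Next, $\mathbb E\Psi(X,\bar v)$ is within $\gamma_{I_1}$ of $\Psi(0,\mathrm{Var}X+\bar v)$. By (11), the latter is within $O(\omega)$ of $\Psi(0,\mathrm{Var}X_I)$. ∎

**Lemma 8.** *There is an absolute constant $c_1>0$ such that, if $2\le r_0<r_1$ and $\sum_{r_0<u\le r_1}\vartheta_u\le c_1$, then $\lambda_{r_1}\le20\lambda_{r_0}$.*

*Proof.* Suppose that $\lambda_{r_1}>20\lambda_{r_0}$. Put $\Sigma_I=\sum_{r_0<u\le\lceil\log_2|I|\rceil}\vartheta_u$. We show by induction on $|I|$ that, for an absolute constant $C_1$,
$$v_I+\gamma_I/\sqrt{A_I}\le A_I\big(\tfrac1{50}+C_1\Sigma_I\big),\tag{12}$$
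where $0/0=0$. Call $I$ *short* if $|I|\le2^{r_0}$. For short $I$, our supposition and (6) bound the left side by $A_I/200$.

Otherwise, rescale so that $A_I=1$, and put $r=\lceil\log_2|I|\rceil$. Let $k\ge r_0-2$ be least such that some interval $J$ of length $2^k$ has $A_{I\cap J}\ge1/32$.

Any point violating (7) lies in an interval whose $A$-mass in $I$ exceeds $4\cdot2^{-k}$ times its length. A minimal cover by such intervals overlaps at most twice, so at most $2^{k-1}$ points violate (7). Choose $p_1$ satisfying (7) among the $2^k$ integers just before $J$. Choose $p_2$ satisfying (7) among the $2^k$ integers starting at the last point of $J$.

These cuts divide $I$ into $P_1,P_2,P_3$, where the outer pieces may be empty. We have
$$|P_2|\le3\cdot2^k,\qquad A_{P_2}\ge\tfrac1{32},\qquad A_{P_1},A_{P_3}\le\tfrac{31}{32}.$$
If $k=r_0-2$, then $P_2$ is short. If $k>r_0-2$, minimality shows that every interval of length $2^{k+2}$ has mass below $1/4$, so $A_{P_2}<1/4$. In both cases $r\ge k+3$, and all three pieces are shorter than $I$. With $\beta=\sum_{u=k}^r\vartheta_u$, (5) gives
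$$\beta/6\le\sum_{u=k+3}^r\vartheta_u\le\Sigma_I-\Sigma_{P_2}\le c_1 .$$

Provided $6c_1\le\epsilon^3$, two applications of Lemma 7 give
$$v_I+\gamma_I\le\sum_{l=1}^3\{v_{P_l}+(1+C\epsilon)\gamma_{P_l}\}+C\epsilon^{-3}\beta .$$
Fix $\epsilon$ so that $1+C\epsilon\le\sqrt{32/31}$. Each piece is short or has mass at most $31/32$. Hence the $l$-th summand is at most $A_{P_l}(1/50+C_1\Sigma_{P_l})$, and
$$v_I+\gamma_I\le\tfrac1{50}+C_1\Sigma_I-C_1\beta/192+C\epsilon^{-3}\beta .$$
Taking $C_1=192C\epsilon^{-3}$ proves (12).

Choose $c_1$ so that also $C_1c_1\le1/50$. For the full index set with $A_I=1$, (12) and (6) give $\mathbb E|X_I|^3<1/2$. The process and weights were arbitrary, so $\lambda_{r_1}\le2^{-1/3}\lambda_{r_1}$, a contradiction. ∎

To prove (4), start from $\lambda_{r_*}\le6\sqrt m$. Alternate between a longest run of levels permitted by Lemma 8 and a single step by Lemma 6. Each completed round uses more than $c_1$ of the sum in (5), so there are at most $C(1+\Xi)$ rounds. By (3), the terms $\theta_{r-1}^2$ from Lemma 6 sum to at most $2\Xi$. This proves (4).

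### A.3 Proof of Theorem 1

Let $H^2$ be the least $V$ for which (2) holds for all processes in $\mathcal M(\rho)$ of length at most $N$. It is positive, and finite by Hoeffding's lemma. We derive an inequality that bounds $H$ in terms of itself.

Put $g=8m+\lceil64\Xi\rceil$. Since $(g-m+1)\rho(g)^2\le\Xi$, we have $\rho(g)\le1/8$.

*Large coordinates.* A coordinate with $H^2a_i^2>1/g$ contributes at most $2|a_i|\le2H\sqrt g\,a_i^2$ to the centred sum. We remove all such coordinates at a deterministic cost of $2H\sqrt g\,|a|^2$.

*Cells.* Give index $i$ the mass $H^2a_i^2$. Divide the indices into consecutive cells $J_0,\dots,J_n$ of mass at most 2, all but the last having mass at least 1. Then $n\le H^2|a|^2$, and every cell but the last contains at least $g$ indices.

For an interval $W=(p,q]$, write $\Pi_W=\mathbb E_q-\mathbb E_p$. With $J_{n+1}=\emptyset$, the centred sum equals
$$\sum_xU_x+\sum_{y\ge x+2}\Pi_{J_x}S_{J_y},\qquad U_x=\Pi_{J_x}S_{J_x\cup J_{x+1}} .$$

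*Neighbouring cells.* The $U_x$ are martingale differences. Condition on the history before $J_x$. Jensen's inequality gives $\mathbb Ee^{sU_x}\le e^{4s^2}$ for all real $s$, and $\|U_x\|_3^2\le\lambda^2\sum_{J_x\cup J_{x+1}}a_i^2$. Thus
$$\mathbb Ee^{2U_x}\le1+2\|U_x\|_3^2\,\|e^{2|U_x|}\|_3\le1+C\lambda^2\sum_{J_x\cup J_{x+1}}a_i^2 .$$
It follows that $\mathbb Ee^{2\sum U_x}\le e^{C\lambda^2|a|^2}$.

*Distant cells.* We use a Whitney decomposition. Assign a pair $y\ge x+2$ to the largest level $k$ with $\lfloor y/2^k\rfloor-\lfloor x/2^k\rfloor\ge2$. This groups the second sum into terms $\Pi_WS_B$, where $W$ and $B$ are dyadic blocks of $2^k$ cells whose block indices differ by 2 or 3. The block $B$ may be truncated at the last cell. There are at most $2n2^{-k}$ terms at level $k$.

A complete block separates $W$ from $B$, so all relevant lags exceed $g$. Lemma 5 applies with $s_k=(\lambda/H)2^{(k+1)/2}$ and gives
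$$\Pi_WS_B=s_k\sum_{i\in W}\mathrm{Im}\,d_i+O\big(s_k(1+\Xi)\big).$$
The remainders sum to at most $C(1+\Xi)\sum_kn2^{-k}s_k\le C(1+\Xi)\lambda H|a|^2$.

Now collect the martingale increments at a fixed time $i$. At most two terms contribute at each level. Consider those for which the distance from $i$ to $B$ lies in $[2^u,2^{u+1})$; necessarily $u\ge r_*$. The separating block has mass at least $2^k$, so $2^k\le H^2\sum_{i<l<i+2^{u+1}}a_l^2$. Summing a geometric series in $k$, we bound the total increment by
$$b_i=C\lambda\sum_{u\ge r_*}\rho(2^u)\Big(\sum_{i<l<i+2^{u+1}}a_l^2\Big)^{1/2}.$$
Minkowski's inequality and (3) give $|b|\le C\lambda\Xi|a|$.

*Conclusion.* Combine these bounds using the Azuma and Cauchy–Schwarz inequalities. The minimality of $H$ gives
$$H^2\le C\lambda^2(1+\Xi)^2+CH\{\lambda(1+\Xi)+\sqrt g\}.$$
Hence $H\le C\{\lambda(1+\Xi)+\sqrt g\}$, and (4) yields $H^2\le Cme^{C\Xi}$. Minimize over $m$. ∎

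### A.4 Proof of Theorem 2

With probability at least $1-\delta$, every interval $J$ satisfies $|\sum_{i\in J}\sigma_i^{-1}Z_i|\le t\sqrt{w(J)}$. If $t^2=N$, this follows from Cauchy–Schwarz. Otherwise, (2) bounds the failure probability for each $J$ by $2e^{-t^2/(4V)}=\delta/N^2$.

On this event, every true segment is homogeneous, so $\widehat K\le K$. Suppose $J$ lies in a segment with mean $\mu$, and $\kappa^2w(J)>D$. Then every point of $\mathcal C(J)$ is within $2t/\sqrt{w(J)}<\kappa/2$ of $\mu$.

Let $(p,q]$ be the estimated piece containing $\tau_j$. If both $(p,\tau_j]$ and $(\tau_j,q]$ had weight above $D/\kappa^2$, so would their intersections with the two segments adjacent to $\tau_j$. The corresponding confidence sets would be disjoint, contradicting homogeneity.

So $p$ or $q$ lies within weighted distance $D/\kappa^2$ of $\tau_j$. Since $\kappa^2\Delta>2D$, these endpoints lie in $[N-1]$ and are strictly increasing in $j$. This proves (1). ∎

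### A.5 Proof of Theorem 3

We construct two laws for $2n$ scores. Under $P_0$, all means are zero. Under $P_1$, the first $n$ means are zero and the last $n$ equal $\kappa$. We then place these scores on $(\tau-n,\tau+n]$, with $Y_i=0$ before this interval and $Y_i=\kappa$ after it.

*Step 1: innovations.* All innovations are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Their variance is below $1/3$. The derivative of the square root of this density has squared $L^2$ norm $\pi^2/4$. So a shift by $y$ has Hellinger affinity at least $1-\pi^2y^2/8$. The standard inequalities between affinity and total variation give two facts about shifting a vector of innovations by a deterministic vector $y$:

- the total-variation distance is at most $2|y|$;
- if $\max_i|y_i|\le1/2$, the errors of any test for the shift sum to at least $\frac12e^{-4|y|^2}$.

Choose $R$ with $2^{R+3}\le n<2^{R+4}$. Put $\rho_r=\rho(2^{r+3})$ for $0\le r\le R$, and $\rho_r=0$ for $r>R$. Define
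$$\epsilon_r=\rho_r-\rho_{r+1},\qquad t_r=2^{r/2}\epsilon_r,\qquad b_r=\tfrac1{24}\min\{1,t_r\},\qquad q_r=\lfloor(t_r/48)^2\rfloor .$$
Fix $R_0\in\{0,\dots,R\}$, to be chosen in Step 6.

*Step 2: a filter for the levels above $R_0$.* With $\ell=2^r$, put
$$\Phi_r(z)=\frac1\ell\Big\{1+2\sum_{k=1}^{\ell-1}\Big(1-\frac k\ell\Big)z^k\Big\},\qquad A(z)=\prod_{R_0<r\le R}\{1+b_r\Phi_r(z)\}.$$
Write $\|\cdot\|$ for the $\ell^2$ norm of the coefficients of a power series. The coefficients of $\Phi_r$ lie in $[0,2/\ell]$ and sum to one, so $\|\Phi_r\|^2\le2/\ell$. On the unit circle, $\mathrm{Re}\,\Phi_r$ is a positive multiple of the Fejér kernel. Hence $1\le|1+b_r\Phi_r|\le25/24$ on the closed disc. Telescoping the product gives
$$\|A-1\|\le\sum_{r>R_0}(25/24)^{r-R_0}\|\Phi_r\|\le C2^{-R_0/2}.\tag{13}$$

Our first sequence is the convolution of the coefficients of $A$ with $(\xi_l+u)_{l\ge1}$, where the $\xi_l$ are innovations. We take $u=0$ under $P_0$ and choose $u>0$ under $P_1$ in Step 7.

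*Step 3: relays for the remaining levels.* For each $r\le R_0$ with $q=q_r\ge1$, in decreasing order of $r$, pass the current sequence $X$ through the following relay.

Divide time into blocks $B_1,B_2,\dots$ of length $\ell=2^r$. In each block, mark consecutive windows $J_1,\dots,J_q$ of length $\ell'=\lfloor\ell/q\rfloor\ge\ell/(2q)$. Write $\langle X\rangle_J=|J|^{-1/2}\sum_{l\in J}X_l$.

The relay creates an auxiliary sequence $W$ and an output $X'$. Each equals fresh innovations plus a drift. For the windows in $B_k$ with $k\ge2$, the drifts are:

- $\langle X\rangle_{B_{k-1}}/\sqrt{\ell'}$ for $W$ on $J_1$;
- $2\langle W\rangle_{J_p}/\sqrt{\ell'}$ for $W$ on $J_{p+1}$, where $1\le p<q$;
- $2\langle W\rangle_{J_q}/\sqrt\ell$ for $X'$ on $B_{k+1}$.

All other drifts are zero. Solving the recursion gives, for $l\in B_{k+1}$,
$$X'_l=2^q\Big(\frac1\ell\sum_{i\in B_{k-1}}X_i+E_k\Big)+\xi'_l ,\tag{14}$$
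where $\xi'_l$ is the fresh innovation and $E_k$ is centred with standard deviation at most $\ell^{-1/2}$. The output $X'$ becomes the current sequence. A stage at level $r$, whether a filter factor or a relay, carries a perturbation forward by at most $3\cdot2^r$ time steps.

Let $U_l$ be the vector of the time-$l$ values of the filtered sequence and of all auxiliary and output sequences. Since $A(0)>0$ and drifts depend only on earlier times, $U_{1:i}$ is in bijection with the innovations up to time $i$. For histories outside the support, we define conditional laws by replacing each inadmissible innovation vector by zero.

*Step 4: the dependence condition.* Fix $i<j$ and two histories that differ only at time $i$. Their innovations at time $i$ differ by at most 2 in each sequence. Let $s\ge0$ be largest with $3(2^s-1)<j-i$. Then $j-i<2^{s+3}$, so
$$\sum_{r\ge s}\epsilon_r=\rho_s\le\rho(j-i).$$
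We find a deterministic shift $y$ of the later innovations in the second process that makes $U_{j:2n}$ identical in the two processes.

Factor $A=A_{<s}A_{\ge s}$ according to level, and put $\Gamma=A_{\ge s}(0)/A_{\ge s}$. Every factor has modulus at least one, so $\|1/A_{\ge s}-1\|\le\sum_{r\ge s}b_r\|\Phi_r\|$. Also $A_{\ge s}(0)\le2$. The series $\Gamma-1$ is $A_{\ge s}(0)$ times the nonconstant part of $1/A_{\ge s}$, and therefore $\|\Gamma-1\|\le\rho_s/8$.

If the filter innovations differ by $x$ at time $i$, shift the later ones by the coefficients of $xz^i(\Gamma-1)$. This shift has norm at most $\rho_s/4$. The filtered sequences then differ by the coefficients of $xA_{\ge s}(0)z^iA_{<s}$. If some relay has level at least $s$, then $A_{<s}=1$, so they differ only at time $i$, and by at most 4.

Treat the relays of level $r\ge s$ in order. The input differs only at time $i$, by at most 4, and $W_i$ differs by at most 2. Cancel the resulting differences in drift by shifting the fresh innovations. This costs a norm of at most
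$$4/\sqrt\ell+4/\sqrt{\ell'}\le12\sqrt{q_r/\ell}\le\epsilon_r/4 .$$
Both $W$ and $X'$ then differ only at time $i$, by at most 2.

The stages below level $s$ carry the remaining differences forward by at most $3(2^s-1)<j-i$ steps. Altogether $|y|\le\rho_s/2$, and Step 1 shows that $U$ has $\eta_{ij}\le\rho(j-i)$ under both laws.

*Step 5: signal and noise.* Let $X^*$ be the final output, and put
$$Q(r)=\sum_{r<s\le R_0}q_s,\qquad\mathcal G=A(1)\prod_{r\le R_0}2^{q_r},\qquad V_0=A(1)^2\min_{0\le r\le R_0}2^{r+Q(r)}\ge1 .$$
The total delay is below $3\cdot2^{R+1}<n$. So for $l>n$, the variable $X^*_l$ is symmetric about $\mathcal Gu$.

Expand $X_l^*/\mathcal G$ using (14). Each white noise sequence $\xi$ or $\xi'$ is averaged over $2^r$ points by the next relay, of level $r$; we take $r=0$ if there is no next relay. Its contribution has standard deviation at most $2^{-r/2-Q(r)}/A(1)$. The same bound holds for the term $E_k$ of a relay of level $r$. The remaining part of the filtered noise is bounded by (13). Thus
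$$\frac{\mathrm{sd}(X^*_l)}{\mathcal G}\le\frac C{A(1)}\sum_r2^{-r/2-Q(r)}\le\frac{C_2}{\sqrt{V_0}},\tag{15}$$
where $r$ ranges over the relay levels and $0$, and $C_2$ is absolute. The last inequality holds because $Q(r)$ takes distinct nonnegative integer values on this set.

*Step 6: choosing $R_0$.* Let $r'$ minimize $r+\sum_{r<s\le R}q_s$ over $0\le r\le R$. The choices $R_0=R$ and $R_0=r'$ give, respectively,
$$V_0=2^{r'}\prod_{s>r'}2^{q_s}\qquad\text{and}\qquad V_0=2^{r'}\prod_{s>r'}(1+b_s)^2 .$$
Take the larger. Since $b_s+q_s\ge c(t_s+t_s^2)$, we obtain
$$V_0\ge2^{r'}\exp\Big\{c\sum_{s>r'}(t_s+t_s^2)\Big\}.$$
Now $2^{s/2}\rho_s=\sum_{r\ge s}2^{-(r-s)/2}t_r$. Put $m=\min\{n,2^{r'+4}\}$. Monotonicity of $\rho$ and Young's convolution inequality give
$$\sum_{k=m}^{n-1}\Big(\frac{\rho(k)}{\sqrt k}+\rho(k)^2\Big)\le8\sum_{s>r'}(2^{s/2}\rho_s+2^s\rho_s^2)\le C\sum_{s>r'}(t_s+t_s^2).$$
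Hence $V_0\ge\mathcal V_n(c\rho)/16$.

*Step 7: bounded scalar scores.* Put $\varsigma=C_2\mathcal G/\sqrt{V_0}$. For $l>n$, the variable $X^*_l/\varsigma$ has variance at most one and is symmetric about $x=u\sqrt{V_0}/C_2$. So $\tanh(X^*_l/\varsigma)$ has mean zero under $P_0$. By Chebyshev's inequality, its mean under $P_1$ is at least $c_2x$ when $x\le1$, where $c_2=\frac34\cosh^{-2}(3)$.

Choose $u$ so that $c_2x=4\kappa$. Then $u=C\kappa/\sqrt{V_0}$, and for $\kappa\le c$ we have $x\le1$ and $u\le1/2$. Put $h_l=0$ for $l\le n$, and
$$h_l=\frac{\kappa\tanh(X_l^*/\varsigma)}{\mathbb E_{P_1}\tanh(X_l^*/\varsigma)}\in[-\tfrac14,\tfrac14]\qquad\text{for }l>n .$$

Fix a Borel injection $\iota$ from the Euclidean space containing $U_l$ into $[1/4,1/2]$. Given $U$, independently set $Y_l=\pm\iota(U_l)$, with sign probabilities chosen so that the conditional mean is $h_l$. The means of $Y$ are then as required under both laws, and $|Y_l-\mathbb EY_l|\le1$.

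The history $Y_{1:i}$ determines $U_{1:i}$ and carries no further information about the future. Also, $Y_{j:2n}$ is a randomized function of $U_{j:2n}$. By Step 4, the noise belongs to $\mathcal M(\rho)$.

Finally, $P_0$ and $P_1$ arise by applying the same randomized map to innovations that differ by the shift $u$ in $2n$ coordinates. By Step 1, the errors of any test sum to at least $\frac12e^{-8nu^2}$. Step 6 completes the proof. ∎

### A.6 Proof of Corollary 4

The upper bound follows from Theorem 2, because $\log(2N^2/\delta)\le4\log(1/\delta)$.

For the lower bounds, take $n=\lfloor N/2\rfloor$ and $\tau=N-n$. We first show that
$$\mathcal V_N(b\rho/6)\le6\,\mathcal V_n(b\rho)\qquad\text{for all }b>0.\tag{16}$$
If the minimizer $m$ on the right is at least $n/2$, the right side is at least $N$. Otherwise $N-m\le6(n-m)$, and (16) follows because the summands are nonincreasing.

Apply Theorem 3 with $n\kappa^2=c'\min\{n,\mathcal V_n(c\rho)\log(1/\delta)\}$. For a small absolute $c'$, the two testing errors sum to more than $2\delta$. One law has $K=0$, and the other has $K=1$ and $\Delta=n$. So no $D<n\kappa^2/2$ is attainable, and (16) gives the lower bound on $D^*$.

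Finally, suppose (2) holds throughout $\mathcal M(\rho)$ with some constant $V$. Apply Theorem 3 with $\kappa$ a small absolute constant. Comparing the sum of the last $n$ scores with $n\kappa/2$ gives a test whose errors sum to at most $2e^{-n\kappa^2/(16V)}$. Since $\mathcal V_n\le n$, Theorem 3 forces
$$\frac{n\kappa^2}{16V}\le\log4+\frac{Cn\kappa^2}{\mathcal V_n(c\rho)}\le\frac{Cn}{\mathcal V_n(c\rho)} .$$
Together with (16), this gives $V\ge c\mathcal V_N(c\rho)$. ∎
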